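\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,mathtools,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Ptwo}{\mathcal{P}_2}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\Ent}{\mathsf{Ent}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\hB}{\widehat{B}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\dd}{\,\mathrm{d}}
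\newcommand{\dvert}{\mathbin{\|}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\RHMC}{\textsf{RHMC}}
\allowdisplaybreaks

\title{Optimal Mixing Time of Randomized Hamiltonian Monte Carlo\\ for Log-Concave Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that idealized Randomized Hamiltonian Monte Carlo (\RHMC) reaches high accuracy from a cold start on every log-concave density $\nu\propto e^{-f}$ with $f\in C^2(\R^d)$. No Talagrand or log-Sobolev inequality is assumed. Let $\sigma^2$ be the Poincar\'e constant of $\nu$, and suppose the initial law can be transported to $\nu$ over distances at most $D$. We give a schedule that reaches \textsf{KL} error $\varepsilon$ in total expected integration time $\widetilde O(\sqrt{\sigma D}+\sigma)$, where $1/\varepsilon$ and the initial \textsf{KL} divergence enter only through logarithms. The previous bound, due to Mitra, Srinivasan, Wang and Wibisono, scales as $D/\sqrt\varepsilon$. For bounded integration-time distributions and small $\varepsilon$, our bound is $O(\sqrt{\sigma D\log(1/\varepsilon)}+\sigma\log(1/\varepsilon))$, and we prove a matching lower bound for all deterministic schedules. For isotropic log-smooth targets and a standard Gaussian start, the time improves from $\sqrt{d/\varepsilon}$ to $\widetilde O(d^{1/4})$. We also find the optimal power of $\varepsilon$ when the initial law is controlled only in a Wasserstein distance of finite order. The proof uses the averaging property of Hamiltonian flow to lower the density one level at a time, and to show that even rare trajectories stay close to the target.
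\end{abstract}

\setcounter{tocdepth}{2}
{\small\tableofcontents}

%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Sampling from a density known up to normalization is a basic step in statistics and scientific computing. It is usually done by running a Markov chain, and the main question is how long the chain must run. We study this question for \emph{Randomized Hamiltonian Monte Carlo} (\RHMC) when the target $\nu$ is only assumed to be log-concave.

We first recall what is known. For an initial law $\rho_0$, write $H_0=\KL(\rho_0\dvert\nu)$ and $\W_2=\W_2(\rho_0,\nu)$. The overdamped Langevin dynamics reaches \textsf{KL} error $\varepsilon$ in time $\alpha^{-1}\log(H_0/\varepsilon)$ under a log-Sobolev inequality with constant $\alpha$, and in time $\W_2^2/\varepsilon$ under log-concavity \cite{OV00,OV01}. Mitra, Srinivasan, Wang and Wibisono \cite{MSWW} proved that \RHMC{} accelerates both bounds for log-concave, log-smooth targets:
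\begin{itemize}
\item Under Talagrand's inequality with constant $\alpha$, a total integration time of order $\alpha^{-1/2}\log(H_0/\varepsilon)$ suffices \cite[Theorem 1]{MSWW}.
\item With no further assumption, a total integration time of order $\sqrt{(H_0+\W_2^2)/\varepsilon}$ suffices \cite[Theorem 2]{MSWW}.
\end{itemize}
Table~\ref{tab:prior} lists related results for \RHMC{} and for the underdamped Langevin dynamics (\textsf{ULD}).

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lllll}
\textbf{Reference}&\textbf{Dynamics}&\textbf{Extra assumption}&\textbf{Error}&\textbf{Mixing time}\\
\midrule
\cite{Lu26,LiLu26b}&\textsf{ULD}&log-Sobolev / Talagrand&$\KL$&$\alpha^{-1/2}\log(H_0/\varepsilon)$\\
\cite{MW26,MSWW}&\RHMC&log-Sobolev / Talagrand&$\KL$&$\alpha^{-1/2}\log(H_0/\varepsilon)$\\
\cite{LiLu26a}&\textsf{ULD}&log-Sobolev&R\'enyi&$\alpha^{-1/2}\log(R/\varepsilon)$\\
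\cite{CLW23,LW22,EL}&\textsf{ULD}, \RHMC&none&$\chi^2$&$\sigma(R+\log(1/\varepsilon))$\\
\cite{MSWW}&\RHMC&none&$\KL$&$\sqrt{(H_0+\W_2^2)/\varepsilon}$\\
\bottomrule
\end{tabular}
\caption{Earlier bounds for log-concave targets, omitting regularity conditions. Here $\sigma^2$ is the Poincar\'e constant and $R$ is the initial R\'enyi divergence of order two.}
\label{tab:prior}
\end{table}

The first three rows require sub-Gaussian tails. The same is true of the $\sqrt{R\log R}$ bounds of Lu and Luo \cite{LuLuo26} for several kinetic samplers. The last two rows cover general log-concave targets, but one is linear in $R$, which is typically of order $d$ from a cold start, and the other is polynomial in $1/\varepsilon$. We remove both costs.

\subsection{Randomized Hamiltonian Monte Carlo}

Let $\nu\propto e^{-f}$ on $\R^d$, and let $\gamma_d=\N(0,\I_d)$. The \emph{Hamiltonian flow} $\Psi_t=(\Psi_t^X,\Psi_t^Y)$ is the solution map of
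\[
\dot X_t=Y_t,\qquad \dot Y_t=-\nabla f(X_t).
\]
The \RHMC{} algorithm \cite{DKPR87,Mac89,BS17}, in the form of \cite{MSWW}, takes a base density $w$ on $[0,\infty)$ and a \emph{schedule}, that is, deterministic scales $T_1,\dots,T_K>0$. It draws $x_0\sim\rho_0$ and repeats the following for $k=1,\dots,K$:
\begin{enumerate}
\item Draw $Y_k\sim\gamma_d$ and $U_k\sim w$, independently of each other and of the past.
\item Set $\tau_k=T_kU_k$ and $x_k=\Psi^X_{\tau_k}(x_{k-1},Y_k)$.
\end{enumerate}
We write $\rho_k$ for the law of $x_k$. The cost is $\E\sum_k\tau_k$, which under our assumptions on $w$ lies between a universal multiple of $\sum_kT_k$ and $\sum_kT_k$ itself.

\subsection{Our contributions}

We keep the algorithm, the class of base densities and the cost model of \cite{MSWW}, and we drop log-smoothness. After total time $\cT$, the bound of \cite[Theorem 2]{MSWW} on the \textsf{KL} error is of order
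\[
\cT^{-2}\bigl(H_0+\E\|X-Z\|^2\bigr),
\]
where $(X,Z)$ is any coupling of $\rho_0$ and $\nu$. Our main result, Theorem~\ref{thm:main}, applies once $\cT$ exceeds $\sigma$ by a polylogarithmic factor. It replaces this bound by
\[
\varepsilon+\cT^{-2}\,\E\bigl[\|X-Z\|^2\one\{\|X-Z\|>D\}\bigr],
\]
where $D=\cT^2/\sigma$ up to logarithms. Thus only transport over distances larger than about $\cT^2/\sigma$ is charged. Table~\ref{tab:ours} lists the consequences, which to our knowledge are new.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{llll}
\textbf{Initial condition}&\textbf{Total integration time}&\textbf{Upper bound}&\textbf{Lower bound}\\
\midrule
$\W_\infty(\rho_0,\nu)\le D$&$\sqrt{\sigma D\ell}+\sigma\ell$&Theorem~\ref{thm:main}&Theorem~\ref{thm:lower}(a)\\
$\W_q(\rho_0,\nu)\le W$&$\sqrt{\sigma W\ell}\,\bigl(\frac{W}{\sigma\varepsilon}\bigr)^{1/(2q-2)}+\sigma\ell$&Corollary~\ref{cor:moments}&Theorem~\ref{thm:lower}(b)\\
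R\'enyi divergence $\le R$&$\sigma\sqrt{R\ell}+\sigma\ell$&Corollary~\ref{cor:warm}&\\
$\rho_0=\gamma_d$, $\nu$ isotropic, log-smooth&$d^{1/4}\sqrt\ell+\ell$&Corollary~\ref{cor:iso}&\\
\bottomrule
\end{tabular}
\caption{Time to reach \textsf{KL} error $\varepsilon$ on a log-concave target when $w$ has bounded support. Here $\ell$ is $\log(1/\varepsilon)$ plus logarithms of the initial parameters. Unbounded support costs at most one more factor $\ell$.}
\label{tab:ours}
\end{table}

Along the way we extend the log-concave case of \cite[Theorem 1]{MSWW} from the \textsf{KL} divergence to the power divergences of order $p\in(1,2]$, with constants independent of $p$ (Theorem~\ref{thm:beckner}).

Our starting point is a second-order inequality for the Wasserstein distance. It originates in Lu's work \cite{Lu26}, was proved for Hamiltonian flow in \cite[Lemma 3]{MSWW}, and was extended to general comparison measures by Li and Lu \cite{LiLu26b}. We claim no novelty for it. It controls only averages, and our contribution is to derive from it estimates with exponentially small failure probability.

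The scale $\sqrt{\sigma D}$ has a static counterpart. A log-concave measure whose support has diameter $D$ satisfies a log-Sobolev inequality with $1/\alpha=O(\sigma D)$ \cite{LV18,KV25}. Our targets have full support and may satisfy no log-Sobolev inequality, so we must prove that the chain itself stays confined. For this we condition on an event and pay its entropy, following an idea of Marton \cite{Mar86}. We track the density level by level in the spirit of Lov\'asz and Simonovits \cite{LS93}.

%%%%%%%%%%%%%%%%%%%%%%%%
\section{Background}

The letters $c,C$ denote positive universal constants whose values may change. We write $\Ptwo$ for the laws on $\R^d$ with finite second moment, $\W_q$ for the Wasserstein distance of order $q$, and $\TV$ for total variation distance.

\paragraph{Standing assumption.}
The following is in force throughout.

\begin{assumption}\label{as:target}
The target is a probability density $\nu\propto e^{-f}$ with $f\colon\R^d\to\R$ convex and $C^2$.
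\end{assumption}

Such an $f$ grows at least linearly, so $\nu$ has all moments. The energy $f(x)+\frac12\|y\|^2$ is conserved and has compact sublevel sets. Hence the flow exists for all times and is $C^1$. It preserves volume, and therefore preserves $\nu\otimes\gamma_d$.

\paragraph{Densities and divergences.}
Unless stated otherwise, densities on $\R^d$ are relative to $\nu$, and we identify a density $g$ with the measure $g\nu$. For $b\ge0$ we write $|b|=\int b\dd\nu$ and $\bar b=b/|b|$. For a probability density $g$ and $p\in(1,2]$, set
\[
\sH(g)=\KL(g\nu\dvert\nu)=\int g\log g\dd\nu,\qquad
\sE_p(g)=\frac{1}{p-1}\Bigl(\int g^p\dd\nu-1\Bigr).
\]
Then $\sH\le\sE_p$, and $\sE_2$ is the $\chi^2$ divergence. By H\"older's inequality, $\sE_p(g)<\infty$ implies $g\in\Ptwo$. Both $\sH$ and $\W_2^2$ are convex under mixtures.

\paragraph{Functional inequalities.}
We fix $\sigma>0$ such that the \emph{Poincar\'e inequality} $\operatorname{Var}_\nu(\varphi)\le\sigma^2\int\|\nabla\varphi\|^2\dd\nu$ holds. Such a $\sigma$ exists for every log-concave $\nu$ \cite{KLS95,Bob99}. By the recent proofs of the Kannan--Lov\'asz--Simonovits conjecture \cite{BKL26,BK26}, one may take $\sigma^2=C\|\operatorname{Cov}(\nu)\|_{\mathsf{op}}$; we use this only in Corollary~\ref{cor:iso}. Peyre's inequality $\W_2(g,\nu)\le2\|g-1\|_{\dot H^{-1}(\nu)}$ \cite{Pey18} and the Poincar\'e inequality give
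\begin{equation}\label{eq:peyre}
\W_2(g,\nu)\le2\sigma\sqrt{\sE_2(g)}.
\end{equation}

We say that $\nu$ satisfies the \emph{Beckner inequality} \cite{Bec89,LO00} of order $p$ with constant $\alpha$ if
\[
\sE_p(g)\le\frac{2}{p\alpha}\int\|\nabla g^{p/2}\|^2\dd\nu
\]
for all smooth positive probability densities $g$. The limit $p\downarrow1$ is the log-Sobolev inequality. Jensen's inequality gives $\int g^p\dd\nu-1\le\operatorname{Var}_\nu(g^{p/2})$, so the Beckner inequality always holds with
\begin{equation}\label{eq:PI-Beckner}
\alpha=(p-1)/\sigma^2.
\end{equation}

\paragraph{The Langevin semigroup.}
Let $\sS_t$ be the Markov semigroup generated by $\Delta-\nabla f\cdot\nabla$. It is the Wasserstein gradient flow of $\sH$. For $g\in\Ptwo$ with $\sH(g)<\infty$, the energy identity \cite[Chapter 11]{AGS} and Cauchy--Schwarz give
\begin{equation}\label{eq:EDI}
\W_2^2(g,\sS_tg)\le t\,\bigl(\sH(g)-\sH(\sS_tg)\bigr).
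\end{equation}
The Beckner inequality is equivalent to $\sE_p(\sS_tg)\le e^{-2\alpha t}\sE_p(g)$; see \cite{Cha04}.

%%%%%%%%%%%%%%%%%%%%%%%%
\section{Main mixing time results for \RHMC}

We use the same base densities as \cite{MSWW}. They include the uniform, triangular and exponential ones.

\begin{assumption}\label{as:clock}
The density $w$ on $[0,\infty)$ is non-increasing and log-concave, and $U\sim w$ has $\E U^2=1$.
\end{assumption}

This assumption is also in force throughout. It is proved in \cite[Appendix E.2]{MSWW} that $\int_s^\infty(u-s)w(u)\dd u\le\frac32w(s)$ for all $s\ge0$. By Tonelli's theorem, every measurable $\varphi\ge0$ therefore satisfies
\begin{equation}\label{eq:clock}
\E\int_0^U(U-u)\varphi(u)\dd u\le\frac32\,\E\varphi(U).
\end{equation}
We also use
\begin{equation}\label{eq:tails}
\PP(U>t)\le e^{-t/2}\quad(t\ge2),\qquad \PP(U\le u)\ge\tfrac38u\quad(0\le u\le2).
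\end{equation}
Both follow from $\PP(U>2)\le\frac14$, because the survival function is log-concave and the distribution function is concave. In particular $\E U^3\le C$, and $1=(\E U^2)^2\le\E U\cdot\E U^3$ gives $c\le\E U\le1$.

\subsection{When the target satisfies a Beckner inequality}

Our first result compares one iteration of scale $T$ with Langevin dynamics run for time $T^2/2$.

\begin{theorem}\label{thm:beckner}
Let $p\in(1,2]$ and $\sE_p(\rho_0)<\infty$. For every $T_1>0$,
\begin{equation}\label{eq:compare}
\sE_p(\rho_1)\le\frac{17}{18}\sE_p(\rho_0)+\frac1{18}\sE_p(\sS_{T_1^2/2}\,\rho_0).
\end{equation}
If $\nu$ satisfies the Beckner inequality of order $p$ with constant $\alpha$, and $T_k=2/\sqrt\alpha$ for all $k$, then
\[
\sE_p(\rho_K)\le(18/19)^K\,\sE_p(\rho_0).
\]
\end{theorem}

The proof is in Section~\ref{sec:pf-beckner}. Since the constants do not depend on $p$, we can tune $p$ to the initial law. All corollaries are proved in Appendix~\ref{app:cor}.

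\begin{corollary}\label{cor:warm}
Suppose $\log(1+\sE_2(\rho_0))\le R$ with $R\ge1$. Let $0<\varepsilon\le\frac13$ and $\ell=\log(R/\varepsilon)$. Then $K=\lceil38\ell\rceil$ iterations of scale $2\sigma\max\{1,\sqrt{R/\ell}\}$ give $\KL(\rho_K\dvert\nu)\le\varepsilon$, and
\[
\E\sum_{k=1}^K\tau_k\le78\,\sigma\max\{\sqrt{R\ell},\ell\}.
\]
\end{corollary}

\subsection{When the target only satisfies log-concavity}

We now state the main theorem. It needs no bound on the initial R\'enyi divergence.

\begin{theorem}\label{thm:main}
Let $\rho_0\in\Ptwo$ satisfy $\KL(\rho_0\dvert\nu)\le H_0<\infty$. Fix $D\ge0$ and $\varepsilon\in(0,1)$, and set
\[
\ell=\log\frac{(2+H_0)(2+D/\sigma)}{\varepsilon},\qquad
B=\min\{\ell,\ \sup\operatorname{supp}w\},\qquad
\cT=B\bigl(\sqrt{\sigma D\ell}+\sigma\ell\bigr).
\]
The schedule of Section~\ref{sec:schedule}, which depends only on $(\sigma,D,H_0,\varepsilon,w)$, satisfies
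\[
K\le C\ell^6,\qquad \E\sum_{k=1}^K\tau_k\le\sum_{k=1}^KT_k\le C\,\cT.
\]
For every coupling $(X,Z)$ of $\rho_0$ and $\nu$, the output of \RHMC{} satisfies
\begin{align}
\KL(\rho_K\dvert\nu)&\le\varepsilon+\frac1{\cT^2}\,\E\bigl[\|X-Z\|^2\one\{\|X-Z\|>D\}\bigr],\label{eq:mainKL}\\
\TV(\rho_K,\nu)&\le\varepsilon+\PP(\|X-Z\|>D).\label{eq:mainTV}
\end{align}
In particular, $\KL(\rho_K\dvert\nu)\le\varepsilon$ if $\W_\infty(\rho_0,\nu)\le D$.
\end{theorem}

The proof is in Section~\ref{sec:pf-main}. Note that $B,\ell\ge1$, and that $B\le\sqrt6$ for the uniform and triangular densities. For a fixed pair $(\rho_0,\nu)$, we may take $\varepsilon=(\sigma/D)^2$ and let $D\to\infty$. The error is then $o(\cT^{-2})$, so the rate of \cite[Theorem 2]{MSWW} improves on every instance. Moment bounds make the gain quantitative.

\begin{corollary}\label{cor:moments}
Let $q\in[2,\infty)$, $\W_q(\rho_0,\nu)\le W$ and $\KL(\rho_0\dvert\nu)\le H_0$. Define $\ell$ and $B$ as in Theorem~\ref{thm:main} with $W$ in place of $D$. Then \RHMC{} reaches \textsf{KL} error $\varepsilon$ in expected total integration time at most
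\[
CB\Bigl(\sqrt{\sigma W\ell}\,\Bigl(\frac{W}{\sigma\varepsilon}\Bigr)^{\frac1{2q-2}}+\sigma\ell\Bigr).
\]
If $q\ge1+\ell$, this is at most $CB(\sqrt{\sigma W\ell}+\sigma\ell)$. Total variation error $\varepsilon$ is reached in time at most $CB(\sqrt{\sigma W\ell}\,\varepsilon^{-1/(2q)}+\sigma\ell)$.
\end{corollary}

For $q=2$ the hypotheses on $\rho_0$ are those of \cite{MSWW}. The total variation bound then scales as $\varepsilon^{-1/4}$, whereas their theorem and Pinsker's inequality give $\varepsilon^{-1}$.

\begin{corollary}\label{cor:iso}
Suppose $\nu$ has mean zero and identity covariance, and $\nabla f$ is $\beta$-Lipschitz with $\beta\ge1$. Let $\rho_0=\gamma_d$, $\ell=\log(4\beta d/\varepsilon)$ and $B=\min\{\ell,\sup\operatorname{supp}w\}$. Then \RHMC{} reaches \textsf{KL} error $\varepsilon\in(0,1)$ in expected total integration time at most $CB(d^{1/4}\sqrt\ell+\ell)$.
\end{corollary}

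\subsection{Lower bounds}

\begin{theorem}\label{thm:lower}
There are universal constants $c,C,\varepsilon_0>0$ such that the following hold for every $\sigma>0$. In both parts, $\nu$ is a log-concave, log-smooth target on $\R$ with Poincar\'e constant at most $\sigma^2$.
\begin{enumerate}
\item[(a)] Let $D\ge\sigma$ and $\varepsilon\le\varepsilon_0$. There are $\nu,\rho_0$ with $\W_\infty(\rho_0,\nu)\le D$ and $\KL(\rho_0\dvert\nu)\le CD/\sigma$ such that every schedule with $\KL(\rho_K\dvert\nu)\le\varepsilon$ has
\[
\E\sum_k\tau_k\ge c\bigl(\sqrt{\sigma D\log(1/\varepsilon)}+\sigma\log(1/\varepsilon)\bigr).
\]
\item[(b)] Let $q\in[2,\infty)$ and $W>0$, and let $\varepsilon$ be small enough in terms of $q$ and $W/\sigma$. There are $\nu,\rho_0$ with $\W_q(\rho_0,\nu)\le W$ and $\KL(\rho_0\dvert\nu)\le1$ such that every schedule with $\KL(\rho_K\dvert\nu)\le\varepsilon$ has
\[
\E\sum_k\tau_k\ge c\sqrt{\sigma W}\Bigl(\frac W{\sigma\varepsilon}\Bigr)^{\frac1{2q-2}}.
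\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. For a fixed $w$ with bounded support, part (a) matches Theorem~\ref{thm:main} up to a constant as soon as $\varepsilon\le\sigma/D$. Part (b) shows that the power of $\varepsilon$ in the \textsf{KL} bound of Corollary~\ref{cor:moments} is optimal for every $q$.

\subsection{Proof technique: Flattening and confinement along Hamiltonian dynamics}

One iteration of scale $T$ maps a density $g$ to
\[
\sP_Tg(x)=\E\,g\bigl(\Psi^X_{-TU}(x,Y)\bigr),\qquad Y\sim\gamma_d,\quad U\sim w.
\]
The operator $\sP_T$ is linear and positive, and it preserves constants and $\nu$-integrals. In particular, it preserves upper bounds on densities and does not increase $\sH$.

\subsubsection{The averaging property}

We need the averaging inequality of \cite[Lemma 3]{MSWW} for an arbitrary comparison measure and an arbitrary initial velocity law. For smooth $f$ and finite velocity Fisher information, this is the integrated form of \cite[(1.26)]{LiLu26b}. Appendix~\ref{app:avg} gives a proof under our assumptions.

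\begin{lemma}\label{lem:avg}
Let $\lambda_0$ be a law on $\R^{2d}$ with $\KL(\lambda_0\dvert\nu\otimes\gamma_d)<\infty$ and position marginal $\lambda_0^X\in\Ptwo$. Let $\lambda_t=(\Psi_t)_\#\lambda_0$, and define the conditional velocity entropy
\[
\kappa_t=\E_{x\sim\lambda_t^X}\KL(\lambda_t^{Y|X=x}\dvert\gamma_d)=\KL(\lambda_0\dvert\nu\otimes\gamma_d)-\sH(\lambda_t^X).
\]
For every $\pi\in\Ptwo$ with $\sH(\pi)<\infty$ and every $\tau\ge0$,
\[
\W_2^2(\lambda_\tau^X,\pi)\le\W_2^2(\lambda_0^X,\pi)+2\tau\,\W_2(\lambda_0^X,\pi)\sqrt{2\kappa_0}
+2\int_0^\tau(\tau-t)\bigl(2\kappa_t-\sH(\lambda_t^X)+\sH(\pi)\bigr)\dd t.
\]
\end{lemma}

The two expressions for $\kappa_t$ agree by the chain rule and the invariance of $\nu\otimes\gamma_d$. Averaging over the integration time, as in \cite[Lemma 4]{MSWW}, gives a one-step estimate.

\begin{lemma}\label{lem:step}
For probability densities $g,g'\in\Ptwo$ of finite entropy and every $T>0$,
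\[
\sH(\sP_Tg)+\frac{\W_2^2(\sP_Tg,g')}{9T^2}\le\frac89\sH(g)+\frac19\sH(g')+\frac{\W_2^2(g,g')}{9T^2}.
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:avg} with $\lambda_0=g\nu\otimes\gamma_d$ and $\pi=g'\nu$. Then $\kappa_0=0$ and $\kappa_t=\sH(g)-\sH(\lambda_t^X)$, so
\[
\W_2^2(\lambda_\tau^X,g')\le\W_2^2(g,g')+6\int_0^\tau(\tau-t)\kappa_t\dd t-\tau^2\bigl(\sH(g)-\sH(g')\bigr).
\]
Take $\tau=TU$ and average. By \eqref{eq:clock}, the term with the integral has mean at most $9T^2\E\kappa_{TU}$. By convexity, $\E\kappa_{TU}\le\sH(g)-\sH(\sP_Tg)$, and the left side has mean at least $\W_2^2(\sP_Tg,g')$. Rearranging gives the claim.
\end{proof}

\subsubsection{Flattening the density}

For $a>0$, write $g^{[a]}=(g+a)/(1+a)$. This shift commutes with $\sP_T$ and $\sS_t$, and it hides the part of $g$ below level $a$. Applying Lemma~\ref{lem:step} to shifted densities shows that each iteration moves a fixed fraction of the mass at any high level to a much lower one. Repeating this gives the following lemma, proved in Appendix~\ref{app:flat}.

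\begin{lemma}\label{lem:block}
Let $L\ge1$, let $n$ be an integer with $2\cdot10^5L\le n\le h/4$, and let $T^2\ge2\cdot10^5\,W^2/(nh)$. Let $g_0,\dots,g_n\ge0$ satisfy $|g_0|\le1$, $g_0\le e^h$ and $g_k\le\sP_Tg_{k-1}$. Suppose that $\W_2(\bar b,\nu)\le W$ whenever $0\le b\le g_k$ for some $k<n$ and $|b|\ge e^{-L}$. Then
\[
\int(g_n-e^{h/2})_+\dd\nu\le(n+1)e^{-L}.
\]
\end{lemma}

We also use the following geometric fact, proved in the same appendix.

\begin{lemma}\label{lem:geo}
Let $g\le e^r$ be a probability density, with $r\ge1$. The $\W_2$-geodesic $(g_{(t)})_{t\in[0,1]}$ from $g$ to $\nu$ satisfies $g_{(t)}\le e^{(1-t)r}$. Moreover, $\W_2(g,\nu)\le3\sigma r$.
\end{lemma}

\subsubsection{The schedule}\label{sec:schedule}

In the setting of Theorem~\ref{thm:main}, let $L=C_1\ell$, where the universal constant $C_1\ge1$ is chosen at the end of the error analysis. Set
\begin{gather*}
\hB=\min\{2L,\ \sup\operatorname{supp}w\},\qquad D_1=D+3\sigma(L+3),\qquad N=\lceil4\cdot10^8\hB^2L\rceil,\\
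h_j=1.1^j\,(4\cdot10^4N+D/\sigma),\qquad n_j=N(j+100)^2,\qquad T_{(j)}^2=\frac{2\cdot10^6D_1^2}{n_jh_j}.
\end{gather*}
Let $J$ be the least integer $j\ge1$ with $h_j\ge e^{L/2}$. The schedule has three phases.
\begin{itemize}
\item \textbf{Phase I.} For $j=J,J-1,\dots,1$, run \emph{block} $j$, which consists of $n_j$ iterations of scale $T_{(j)}$. Write $K_1=\sum_{j=1}^Jn_j$.
\item \textbf{Phase II.} While the current scale is less than $\cT$, multiply it by $\sqrt{9/8}$ and run one iteration.
\item \textbf{Phase III.} Run $\lceil38L\rceil$ iterations of scale $2\sigma\sqrt{h_0/L}$.
\end{itemize}
Phase I lowers the logarithm of the density to $h_0$. Phase II is the geometric schedule of \cite{MSWW}, and it handles the mass that starts far away. Phase III finishes by Theorem~\ref{thm:beckner}.

We record some elementary properties. We have $\hB\ge1$, and $\PP(U>\hB)\le e^{-L}$ by \eqref{eq:tails}. Since $(1+j/100)^2\le1.1^j$, we have $n_j\le h_j/4$. Since $1.1\cdot1.01^2<9/8$,
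\begin{equation}\label{eq:ratio}
T_k^2\le\tfrac98T_{k-1}^2\qquad\text{throughout Phases I and II}.
\end{equation}
Finally, $\sum_{j\ge1}1/h_j$ and $\sum_{j\ge1}1/n_j$ are both at most $1/N$, so
\begin{equation}\label{eq:budget}
\sum_{j=1}^Jn_jT_{(j)}^2\le\frac{D_1^2}{200\hB^2L},\qquad
\sum_{j=1}^Jh_jT_{(j)}^2\le\frac{D_1^2}{200\hB^2L}.
\end{equation}

\subsubsection{Confinement of rare trajectories}\label{sec:conf}

Lemma~\ref{lem:block} needs a distance bound for every part of the law with mass at least $e^{-L}$. A bound on $\W_2(\rho_k,\nu)$ would give this only with a loss of $e^{L/2}$. To avoid the loss, we discard some trajectories in the analysis. The algorithm is unchanged.

Let $(x_0,Z)$ have the law of the coupling in Theorem~\ref{thm:main}, independently of all $Y_k$ and $U_k$. Let $g_0$ be the density of $\rho_0$. We define decreasing events $\cA_k$ for $k\le K_1$, and write $b_k$ for the density of $\PP(x_k\in\cdot\,,\cA_k)$. Put
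\[
\cA_0=\{\|x_0-Z\|\le D_1,\ \log g_0(x_0)\le e^{L/2}\},\qquad \cA_k=\cA_{k-1}\cap\{U_k\le\hB\},
\]
except that, when $k$ is the last iteration of block $j$, the event $\cA_k$ also requires
\begin{equation}\label{eq:cut}
(\sP_{T_k}b_{k-1})(x_k)\le e^{h_{j-1}}.
\end{equation}
By construction,
\begin{equation}\label{eq:levels}
b_k\le\sP_{T_k}b_{k-1},\qquad b_{k-1}\le e^{h_j}\ \text{ for $k$ in block $j$},\qquad b_{K_1}\le e^{h_0}.
\end{equation}

\begin{lemma}\label{lem:conf}
If $0\le m\le K_1$, $0\le b\le b_m$ and $|b|\ge e^{-L}$, then $\W_2(\bar b,\nu)\le3D_1$.
\end{lemma}

The proof is in Appendix~\ref{app:conf}. It reweights the trajectories so that $x_m$ has law $\bar b$, at an entropy cost of at most $L$. By Lemma~\ref{lem:avg}, the reweighted law can move away from $\nu$ only by acquiring velocity entropy. An exponential supermartingale charges that entropy to the decrease of $\log(1+b_k(x_k))$, which telescopes over each block.

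\subsection{Proofs of the main results}

\subsubsection{Proof of Theorem~\ref{thm:beckner}}\label{sec:pf-beckner}

\begin{proof}
Write $\sP=\sP_{T_1}$ and $\sS=\sS_{T_1^2/2}$. Lemma~\ref{lem:step} with $g'=\sS g$ and \eqref{eq:EDI} give
\begin{equation}\label{eq:compareKL}
\sH(\sP g)\le\tfrac{17}{18}\sH(g)+\tfrac1{18}\sH(\sS g)
\end{equation}
for every $g\in\Ptwo$ of finite entropy.

Let $p\in(1,2)$. We use the classical Stieltjes formula $u^{p-2}=c_p\int_0^\infty a^{p-2}(u+a)^{-1}\dd a$, where $c_p>0$. The functions
\[
\phi(u)=\frac{u^p-1-p(u-1)}{p-1},\qquad \phi_a(u)=(u+a)\log\frac{u+a}{1+a}-(u-1)
\]
vanish at $u=1$ together with their first derivatives. Their second derivatives are $pu^{p-2}$ and $(u+a)^{-1}$. Hence $\phi=pc_p\int_0^\infty a^{p-2}\phi_a\dd a$. Since $\phi_a\ge0$, Tonelli's theorem gives
\[
\sE_p(g)=pc_p\int_0^\infty a^{p-2}(1+a)\,\sH(g^{[a]})\dd a.
\]
Apply \eqref{eq:compareKL} to $g^{[a]}$, commute the shift with $\sP$ and $\sS$, and integrate in $a$. This proves \eqref{eq:compare} for $p<2$. The case $p=2$ follows by dominated convergence as $p\uparrow2$.

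Under the Beckner inequality and with $T_1^2=4/\alpha$, the right side of \eqref{eq:compare} is at most $\frac{17+e^{-4}}{18}\sE_p(\rho_0)\le\frac{18}{19}\sE_p(\rho_0)$. Iterating completes the proof.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}\label{sec:pf-main}

\begin{proof}
Until $C_1$ is fixed, the constants $C$ do not depend on it. We have $J\le CL$ and $N\le CL^3$, so $K_1\le CL^6$.

For a sub-probability density $b$, put $\Ent(b)=|b|\,\sH(\bar b)$, with $\Ent(0)=0$. This quantity is subadditive by convexity, and it does not increase under $\sP_T$. Split the density of $x_K$ as $b^{\rm I}+b^{\rm II}+b^{\rm III}$ according to the three events
\[
\cA_{K_1},\qquad \cA_0\setminus\cA_{K_1},\qquad \cA_0^c.
\]

\paragraph{Step 1: The surviving trajectories.}
By \eqref{eq:levels}, their density $b$ at the start of Phase III is at most $e^{h_0}$. Let $\theta=L/h_0\le1$. Then
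\[
|b|\,\sE_{1+\theta}(\bar b)\le|b|^{1-\theta}e^{\theta h_0}/\theta\le h_0e^L.
\]
By \eqref{eq:PI-Beckner}, the scale of Phase III is the one required by Theorem~\ref{thm:beckner} for $p=1+\theta$. Since $(18/19)^{38L}\le e^{-2L}$ and $\sH\le\sE_p$,
\begin{equation}\label{eq:part1}
\Ent(b^{\rm I})\le h_0e^{-L}\le(CL^3+e^\ell)e^{-L}.
\end{equation}

\paragraph{Step 2: The trajectories discarded during Phase I.}
By Lemma~\ref{lem:conf} and \eqref{eq:levels}, Lemma~\ref{lem:block} applies to block $j$ with $W=3D_1$, $n=n_j$ and $h=h_j$. As the last function of the sequence we take $\varphi=\sP_{T_k}b_{k-1}$, where $k$ is the last iteration of the block. Since $e^{h_{j-1}}\ge2e^{h_j/2}$, the mass removed by \eqref{eq:cut} is at most
\[
\int\varphi\,\one\{\varphi>e^{h_{j-1}}\}\dd\nu\le2\int(\varphi-e^{h_j/2})_+\dd\nu\le2(n_j+1)e^{-L}.
\]
The conditions $U_k\le\hB$ remove mass at most $K_1e^{-L}$ in total. Thus $|b^{\rm II}|\le5K_1e^{-L}$. The function $b^{\rm II}$ is dominated by the evolution of $b_0$, so $\log b^{\rm II}\le e^{L/2}$. Using $x\log(1/x)\le\sqrt x$, we obtain
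\begin{equation}\label{eq:part2}
\Ent(b^{\rm II})\le|b^{\rm II}|e^{L/2}+\sqrt{|b^{\rm II}|}\le CL^6e^{-L/2}.
\end{equation}

\paragraph{Step 3: The trajectories discarded at the start.}
Let $\eta=\PP(\cA_0^c)$, which we may assume is positive, and let $\mu$ be the law of $x_0$ given $\cA_0^c$. Write $\cC$ for the expectation in \eqref{eq:mainKL}. We have $\int g_0(\log g_0)_+\dd\nu\le H_0+1/e$ and $\eta\mu\le\rho_0$. Therefore
\[
\eta\,\sH(\mu)\le H_0+1,\qquad \eta_1:=\PP(\log g_0(x_0)>e^{L/2})\le(H_0+1)e^{-L/2},\qquad \eta\le\eta_1+\cC/D_1^2.
\]
Given $\cA_0^c$, the variable $Z$ has density at most $1/\eta$. The triangle inequality and Lemma~\ref{lem:geo} give
\begin{align*}
\eta\,\W_2^2(\mu,\nu)&\le2\,\E\bigl[\|x_0-Z\|^2\one_{\cA_0^c}\bigr]+18\sigma^2\eta\log^2(e/\eta)\\
&\le2(\cC+D_1^2\eta_1)+2D_1^2(\eta+e^{-L})
\ \le\ 4\cC+6D_1^2(H_0+1)e^{-L/2}.
\end{align*}
Here we used $\eta\log^2(e/\eta)\le(\eta+e^{-L})(L+1)^2$, which holds because $x\log^2(e/x)$ increases on $(0,1/e]$.

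Let $\mu_k$ be the evolution of $\mu$. By Lemma~\ref{lem:step} with $g'=1$ and by \eqref{eq:ratio}, the quantity $9T_k^2\sH(\mu_k)+\W_2^2(\mu_k,\nu)$ is non-increasing through Phases I and II. At $k=1$ it is at most $8T_1^2\sH(\mu)+\W_2^2(\mu,\nu)$. The first scale satisfies $T_1^2=T_{(J)}^2\le D_1^2e^{-L/2}$, and the last scale of these two phases is at least $\cT$. Since $D_1/\cT\le D_1/\sigma\le CLe^\ell$, we conclude that
\begin{equation}\label{eq:part3}
\Ent(b^{\rm III})\le\frac{4\cC+14D_1^2(H_0+1)e^{-L/2}}{9\cT^2}\le\frac{\cC}{\cT^2}+CL^2e^{3\ell-L/2}.
\end{equation}

\paragraph{Step 4: Accuracy.}
The right sides of \eqref{eq:part1} and \eqref{eq:part2}, the last term of \eqref{eq:part3}, and the masses $|b^{\rm II}|$ and $\eta_1$ are all at most $CL^6e^{3\ell-L/2}$. Since $\ell\ge1$ and $\varepsilon\ge e^{-\ell}$, a large universal $C_1$ makes this at most $\varepsilon^2/9$. Subadditivity of $\Ent$ now gives \eqref{eq:mainKL}. By convexity and Pinsker's inequality,
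\[
\TV(\rho_K,\nu)\le\sqrt{\Ent(b^{\rm I})}+|b^{\rm II}|+\eta_1+\PP(\|x_0-Z\|>D_1),
\]
which gives \eqref{eq:mainTV}.

\paragraph{Step 5: Cost.}
With $C_1$ fixed, we have $N\le CB^2\ell$. The scales of Phase I sum to
\[
CD_1\sum_{j=1}^J\sqrt{n_j/h_j}\le CD_1\sqrt{N/h_0}\le C\bigl(\sqrt{\sigma DN}+\sigma L\bigr)\le C\cT,
\]
where we used $h_0\ge\max\{D/\sigma,N\}$. The scales of Phase II form a geometric sequence with sum at most $C\cT$. There are at most $C\ell$ of them, because $T_{(1)}^2\ge\sigma^2/(n_1h_1)$ implies $\cT/T_{(1)}\le e^{C\ell}$. The scales of Phase III sum to at most
\[
C\sigma\sqrt{h_0L}\le C\bigl(\sigma\sqrt{NL}+\sqrt{\sigma DL}\bigr)\le C\cT.
\]
The number of iterations is at most $K_1+C\ell\le C\ell^6$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%
\section{Connections to sharp minima in optimization}

The two rates in \cite{MSWW} mirror accelerated optimization under quadratic growth and under plain convexity. Our rate mirrors a third regime, that of sharp minima \cite{RdA20}. We describe the analogy as motivation only.

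Suppose a convex objective $\mathcal F$ with minimum zero satisfies $\mathcal F\ge\mathsf{dist}/\sigma$, where $\mathsf{dist}$ is the distance to the minimizer. An inequality like Lemma~\ref{lem:step} reduces $\mathcal F$ by a constant factor when $T^2$ is of order $\mathsf{dist}^2/\mathcal F$. As long as $\mathsf{dist}\le D$, this is at most $\sigma D$. The resulting time $\sqrt{\sigma D}$ is that of a fall from height $D$ under the constant force $1/\sigma$.

For sampling, the literal growth condition $\sH\ge c\,\W_2/\sigma$ is false. Under exponential tails, a mass $\delta$ at a large distance $r$ contributes about $\delta r/\sigma$ to $\sH$ but $\sqrt\delta\,r$ to $\W_2$. Lemma~\ref{lem:geo} shows that linear growth does hold when $\sH$ is replaced by the logarithm of the supremum of the density. This is why our proof follows the levels of the density, and why it needs distance bounds for small parts of the law.

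%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discussion}

We have shown that idealized \RHMC{} mixes on every log-concave target in time $\widetilde O(\sqrt{\sigma D}+\sigma)$, and that no deterministic schedule does better in the worst case. The lower bounds concern this algorithm and do not apply to other samplers.

Several questions remain. Our schedule uses upper bounds on $\sigma$, $D$ and $H_0$, and we have not optimized its numerical constants. For base densities with unbounded support, a factor $\ell$ separates the upper and lower bounds. We do not know whether $d^{1/4}$ is necessary for the particular start in Corollary~\ref{cor:iso}. Finally, we assume exact flow. The averaging argument has been carried over to a Metropolis-adjusted discretization under Talagrand's inequality \cite{BR26}, and it would be interesting to do the same for Lemmas~\ref{lem:block} and~\ref{lem:conf}.

\appendix

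%%%%%%%%%%%%%%%%%%%%%%%%
\section{The averaging inequality for general initial laws}\label{app:avg}

We follow the argument of \cite{Lu26,MSWW}, keeping track of the comparison measure and the initial velocity.

\begin{proof}[Proof of Lemma~\ref{lem:avg}]
Let $G_t$ be the density of $\lambda_t$ relative to $\nu\otimes\gamma_d$, so that $G_t=G_0\circ\Psi_{-t}$. In Steps 1--3 we assume that $G_0$ is a positive constant plus a nonnegative, compactly supported $C^1$ function. In this proof, $\varrho_t$, $\pi$ and $\nu$ denote the Lebesgue densities of $\lambda_t^X$, $\pi$ and $\nu$.

\paragraph{Step 1: Expansion of the distance.}
The function $G_t$ is $C^1$ in $(t,x,y)$ and is bounded above and away from zero. By conservation of energy, it is constant outside a compact set that does not depend on $t$. Let $u_t(x)$ and $\Sigma_t(x)$ be the mean and covariance of $\lambda_t^{Y|X=x}$. They are $C^1$, and they equal $0$ and $\I_d$ outside a fixed compact set. Integrating the Liouville equation against $1$ and $y$ gives
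\[
\partial_t\varrho_t+\nabla\cdot(\varrho_tu_t)=0,\qquad
a_t:=\partial_tu_t+(\nabla u_t)u_t=-\nabla f-\varrho_t^{-1}\nabla\cdot(\varrho_t\Sigma_t).
\]
The flow $\Phi_t$ of the field $u_t$ pushes $\varrho_0$ to $\varrho_t$ \cite[Section 8.1]{AGS}. It satisfies $\ddot\Phi_t=a_t\circ\Phi_t$, where $a_t$ is jointly continuous and has fixed compact support. In particular, $F(t)=\frac12\W_2^2(\varrho_t,\pi)$ is continuous.

Fix $t$. Let $\nabla\varphi$ be the Brenier map from $\varrho_t$ to $\pi$, and put $v(x)=x-\nabla\varphi(x)$. Coupling $\Phi_{t+s}$ with $\nabla\varphi\circ\Phi_t$ gives, as $s\to0$,
\begin{equation}\label{eq:taylor}
F(t+s)\le F(t)+s\int\langle v,u_t\rangle\varrho_t\dd x+\frac{s^2}2\int\bigl(\|u_t\|^2+\langle v,a_t\rangle\bigr)\varrho_t\dd x+o(s^2).
\end{equation}

\paragraph{Step 2: The second-order term.}
The distributional Hessian of $\varphi$ is a positive semidefinite measure. Its absolutely continuous part has density $Q$, the Alexandrov Hessian \cite[Chapter 6]{EG15}. Let $0\le\chi_n\le1$ be smooth, compactly supported cutoffs with $\chi_n\to1$ and $\|\nabla\chi_n\|_\infty\le C/n$. Integrate the term containing $\nabla\cdot(\varrho_t\Sigma_t)$ by parts. The singular part of the Hessian contributes a nonpositive amount, because $\Sigma_t\succeq0$. Since $\Sigma_t$ is bounded and $v\in L^2(\varrho_t)$, we get
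\[
\int\chi_n\bigl(\|u_t\|^2+\langle v,a_t\rangle\bigr)\varrho_t\dd x
\le\int\chi_n\bigl(\|u_t\|^2+\operatorname{tr}((\I_d-Q)\Sigma_t)-\langle v,\nabla f\rangle\bigr)\varrho_t\dd x+O(1/n).
\]
The Monge--Amp\`ere identity $\varrho_t=\pi(\nabla\varphi)\det Q$ holds almost everywhere \cite{McC97}, so $Q\succ0$ almost everywhere. With $p_x=\lambda_t^{Y|X=x}$, a direct computation gives
\begin{equation}\label{eq:gauss}
\|u_t\|^2+\operatorname{tr}((\I_d-Q)\Sigma_t)+\log\det Q=2\KL(p_x\dvert\gamma_d)-2\KL\bigl(p_x\dvert\N(u_t,Q^{-1})\bigr)\le2\KL(p_x\dvert\gamma_d).
\end{equation}
Convexity of $f$ and the Monge--Amp\`ere identity give
\[
-\langle v,\nabla f\rangle\le f(\nabla\varphi)-f=\log\det Q-\log\frac{\varrho_t}\nu+\log\frac\pi\nu(\nabla\varphi).
\]
Thus the bracket in the integral on the right is at most $2\KL(p_x\dvert\gamma_d)-\log\frac{\varrho_t}{\nu}+\log\frac\pi\nu(\nabla\varphi)$, which is $\varrho_t$-integrable. Letting $n\to\infty$ yields
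\[
\int\bigl(\|u_t\|^2+\langle v,a_t\rangle\bigr)\varrho_t\dd x\le\Gamma(t):=2\kappa_t-\sH(\lambda_t^X)+\sH(\pi).
\]

\paragraph{Step 3: Integration in time.}
The function $\Gamma$ is continuous by dominated convergence. By \eqref{eq:taylor}, the continuous function $F(t)-\int_0^t(t-s)\Gamma(s)\dd s$ has nonpositive upper symmetric second derivative everywhere. It is therefore concave \cite[Theorem 1.4.8]{NP18}. Taking $Q=\I_d$ in \eqref{eq:gauss} gives $\int\|u_0\|^2\varrho_0\dd x\le2\kappa_0$. Hence, by \eqref{eq:taylor} and Cauchy--Schwarz, the right derivative at zero is at most $\W_2(\lambda_0^X,\pi)\sqrt{2\kappa_0}$. The tangent-line bound for a concave function is the claimed inequality.

\paragraph{Step 4: Approximation.}
For general $G_0$, consider $\min\{G_0,n\}\one\{\|(x,y)\|\le n\}+1/n$. By dominated convergence, these functions converge to $G_0$ in $L^1((1+\|x\|^2)\,\nu\otimes\gamma_d)$, and their entropies converge. Both properties persist if we mollify the first summand at a small enough scale and then normalize. This gives laws $\lambda_{0,n}$ covered by Steps 1--3, with $\W_2(\lambda_{0,n}^X,\lambda_0^X)\to0$. Also $\lambda_{t,n}\to\lambda_t$ in total variation for every $t$. Write the desired inequality as
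\begin{multline*}
\W_2^2(\lambda_\tau^X,\pi)+6\int_0^\tau(\tau-t)\sH(\lambda_t^X)\dd t\\
\le\W_2^2(\lambda_0^X,\pi)+2\tau\W_2(\lambda_0^X,\pi)\sqrt{2\kappa_0}+\tau^2\bigl(2\KL(\lambda_0\dvert\nu\otimes\gamma_d)+\sH(\pi)\bigr).
\end{multline*}
The left side is lower semicontinuous along the approximation, by lower semicontinuity of $\W_2$ and $\sH$ and Fatou's lemma. On the right, lower semicontinuity of $\sH$ gives $\limsup_n\kappa_{0,n}\le\kappa_0$, and the other quantities converge.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%
\section{Flattening of bounded densities}\label{app:flat}

\subsection{Density bounds along geodesics}

\begin{proof}[Proof of Lemma~\ref{lem:geo}]
The first claim is the pointwise form of McCann's displacement convexity \cite{McC97}. Let $\nabla\varphi$ be the Brenier map from $g\nu$ to $\nu$, let $Q$ be its Alexandrov derivative, and put $x_t=(1-t)x+t\nabla\varphi(x)$. For $g\nu$-almost every $x$, the Jacobian identity reads
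\[
\log g_{(t)}(x_t)=\log g(x)+f(x_t)-f(x)-\log\det\bigl((1-t)\I_d+tQ(x)\bigr).
\]
The right side is convex in $t$. It is at most $r$ at $t=0$ and equals $0$ at $t=1$. Hence it is at most $(1-t)r$.

For the second claim, choose $1-t=(\log2)/r$. Then $g_{(t)}\le2$, so $\sE_2(g_{(t)})\le1$. By \eqref{eq:peyre}, $(1-t)\W_2(g,\nu)=\W_2(g_{(t)},\nu)\le2\sigma$. It remains to note that $2/\log2<3$.
\end{proof}

\subsection{One iteration}

\begin{lemma}\label{lem:flat}
Let $s\ge4$ and $r\ge36s$. Suppose $0\le b\le e^r$, $0<|b|\le1$ and $T^2\ge72s\,\W_2^2(\bar b,\nu)/r^2$. Then
\[
\int(\sP_Tb-e^{r-s})_+\dd\nu\le\frac{69}{70}\,|b|.
\]
\end{lemma}

\begin{proof}
Replacing $b$ by $\bar b$ and $r$ by $r+\log(1/|b|)$ preserves the hypotheses. So we may assume $|b|=1$. Let $a=e^{r-36s}$, and let $g'$ be the point at time $36s/r$ on the geodesic from $b$ to $\nu$. By Lemma~\ref{lem:geo} and the hypothesis on $T$,
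\[
g'\le a,\qquad \W_2^2(b,g')=(36s/r)^2\,\W_2^2(b,\nu)\le18sT^2.
\]
For a probability density $g$, define
\[
\mathcal J(g)=\int(g+a)\log(1+g/a)\dd\nu=(1+a)\,\sH(g^{[a]})+(1+a)\log(1+1/a).
\]
Apply Lemma~\ref{lem:step} to $b^{[a]}$ and $(g')^{[a]}$. Leaving their common part in place shows that $(1+a)\W_2^2(b^{[a]},(g')^{[a]})\le\W_2^2(b,g')$. Hence
\[
\mathcal J(\sP_Tb)\le\tfrac89\mathcal J(b)+\tfrac19\mathcal J(g')+2s.
\]
Since $a\log(1+g/a)\le g$, we have $\mathcal J(g)\le1+\log(1+\|g\|_\infty/a)$. Thus $\mathcal J(b)\le36s+2$ and $\mathcal J(g')\le2$, and so $\mathcal J(\sP_Tb)\le34s+2$.

The integrand of $\mathcal J(\sP_Tb)$ is nonnegative, and it is at least $35s\,\sP_Tb$ on $\{\sP_Tb>e^{r-s}\}$. The mass of $\sP_Tb$ on this set is therefore at most $(34s+2)/(35s)\le69/70$.
\end{proof}

\subsection{A block of iterations}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
Put $s=140h/n$ and $\psi_k(r)=\int(g_k-e^r)_+\dd\nu$. The hypotheses give
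\[
s\ge4,\qquad 36s\le h/4,\qquad T^2\ge72s\,W^2/(h/4)^2.
\]
Fix $r\ge h/4$ and $1\le k\le n$. Split $g_{k-1}$ into three layers:
\[
g_{k-1}=\min\{g_{k-1},e^{r-1}\}+b+(g_{k-1}-e^{r-1+s})_+.
\]
The middle layer satisfies $0\le b\le\min\{g_{k-1},e^{r-1+s}\}$ and $|b|=\psi_{k-1}(r-1)-\psi_{k-1}(r-1+s)$. The bottom layer stays below $e^{r-1}$ under $\sP_T$, and $2e^{r-1}\le e^r$. Therefore
\[
\psi_k(r)\le\int(\sP_Tb-e^{r-1})_+\dd\nu+\psi_{k-1}(r-1+s).
\]
If $|b|<e^{-L}$, the integral is at most $e^{-L}$. Otherwise Lemma~\ref{lem:flat} applies at level $r-1+s\ge h/4$. In both cases,
\[
\psi_k(r)\le\tfrac{69}{70}\,\psi_{k-1}(r-1)+\tfrac1{70}\,\psi_{k-1}(r-1+s)+e^{-L}.
\]
Iterate this inequality $n$ times, starting from $r=h/2$. Every level that occurs is at least $h/2-n\ge h/4$. With $\xi\sim\mathrm{Binomial}(n,1/70)$, we obtain
\[
\psi_n(h/2)\le\E\,\psi_0(h/2-n+s\xi)+ne^{-L}.
\]
Now $\psi_0\le1$, and $\psi_0(r)=0$ for $r\ge h$. Hence the expectation is at most $\PP(s\xi<h)=\PP(\xi<n/140)$. By the Chernoff bound, this is at most $e^{-n/560}\le e^{-L}$.
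\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%
\section{Confinement of rare trajectories}\label{app:conf}

\begin{proof}[Proof of Lemma~\ref{lem:conf}]
Fix Borel versions of the $b_k$ that obey the level bounds in \eqref{eq:levels} everywhere. Let $\PP$ be the law of $(x_0,Z,Y_1,\dots,Y_m,U_1,\dots,U_m)$, and define a probability measure $\QQ$ by
\[
\frac{\mathrm d\QQ}{\mathrm d\PP}=\frac{\one_{\cA_m}}{|b|}\,\frac{b(x_m)}{b_m(x_m)}\le e^L\one_{\cA_m}.
\]
Under $\QQ$, the point $x_m$ has law $\bar b$, and $U_k\le\hB$ for all $k\le m$. For $0\le k\le m$, let $\cU_k$ be the $\sigma$-field generated by $U_{k+1},\dots,U_m$, and put
\[
\omega_k^2=\E_\QQ\,\W_2^2\bigl(\QQ(x_k\in\cdot\mid\cU_k),\nu\bigr),\qquad
\Lambda_k=L-\log\E_\PP\Bigl[\frac{\mathrm d\QQ}{\mathrm d\PP}\,\Big|\,\cU_k\Bigr].
\]
Since $\cU_m$ is trivial, we must show that $\omega_m\le3D_1$. The conditional expectation in $\Lambda_k$ is a probability density with respect to $\PP$ and is at most $e^L$. Consequently,
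\begin{equation}\label{eq:Lambda}
\Lambda_k\ge0,\qquad\E_\QQ\Lambda_k\le L,\qquad\QQ(\Lambda_k>L+t)\le e^{-t}.
\end{equation}

\paragraph{Step 1: The initial distance.}
Under $\PP$, the variable $Z$ is independent of $\cU_0$. So under $\QQ$, its conditional density given $\cU_0$ is at most $e^{\Lambda_0}$. Moreover, $\|x_0-Z\|\le D_1$ holds $\QQ$-almost surely. By Lemma~\ref{lem:geo} and \eqref{eq:Lambda},
\begin{equation}\label{eq:omega0}
\omega_0\le D_1+3\sigma\|\Lambda_0+1\|_{L^2(\QQ)}\le D_1+3\sigma(L+1+\sqrt2)\le2D_1.
\end{equation}

\paragraph{Step 2: One iteration under $\QQ$.}
Put $i_k=\log(1+b_k(x_k))$. For $1\le k\le m$, define
\[
\delta_k(u)=\Bigl(i_{k-1}-\log\bigl(1+b_k(\Psi^X_{T_ku}(x_{k-1},Y_k))\bigr)\Bigr)_+,\qquad
I_k=\one\{U_k\le\hB\}\int_0^{U_k}(U_k-u)\delta_k(u)\dd u.
\]
Note that $\delta_k(U_k)=(i_{k-1}-i_k)_+$.

Let $\lambda_0$ be the conditional law of $(x_{k-1},Y_k)$ given $\cU_{k-1}$ under $\QQ$. Under $\PP$, the triple $(\one_{\cA_{k-1}},x_{k-1},Y_k)$ is independent of $\cU_{k-1}$. Since $\cA_m\subseteq\cA_{k-1}$, it follows that
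\[
\lambda_0\le e^{\Lambda_{k-1}}\,(b_{k-1}\nu)\otimes\gamma_d.
\]
Thus Lemma~\ref{lem:avg} applies to $\lambda_0$, and
\[
\KL(\lambda_0\dvert\nu\otimes\gamma_d)\le\Lambda_{k-1}+\E_\QQ[i_{k-1}\mid\cU_{k-1}].
\]
Since $\int(1+b_k)\dd\nu\le2$, the Gibbs variational inequality gives $\sH(\lambda_t^X)\ge\int\log(1+b_k)\dd\lambda_t^X-1$. Subtracting these bounds,
\[
\kappa_{T_ku}\le\Lambda_{k-1}+1+\E_\QQ[\delta_k(u)\mid\cU_{k-1}].
\]

The time $\tau_k=T_kU_k$ is $\cU_{k-1}$-measurable, so $\lambda^X_{\tau_k}$ is the conditional law of $x_k$ given $\cU_{k-1}$. As $\cU_k\subseteq\cU_{k-1}$, convexity gives $\omega_k^2\le\E_\QQ\W_2^2(\lambda_{\tau_k}^X,\nu)$. Apply Lemma~\ref{lem:avg} with $\pi=\nu$, drop the term $-\sH(\lambda_t^X)$, and take expectations. By Cauchy--Schwarz, \eqref{eq:Lambda} and $L\ge1$,
\begin{equation}\label{eq:increment}
\omega_k^2\le\omega_{k-1}^2+2\hB T_k\,\omega_{k-1}\sqrt{2\zeta_k}+4\hB^2LT_k^2+4T_k^2\,\E_\QQ I_k,
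\end{equation}
where
\[
\zeta_k=\E_\QQ\KL\bigl(\QQ(Y_k\in\cdot\mid x_{k-1},\cU_{k-1})\dvert\gamma_d\bigr).
\]
By convexity, $\zeta_k$ can only increase if we condition instead on $(x_0,Z,U_1,\dots,U_m,Y_1,\dots,Y_{k-1})$. The chain rule for relative entropy then gives
\begin{equation}\label{eq:chain}
\sum_{k=1}^m\zeta_k\le\KL(\QQ\dvert\PP)\le L.
\end{equation}

\paragraph{Step 3: The velocity entropy in one block.}
Fix a block $j$. In this step, sums run over the iterations $k\le m$ of that block. By \eqref{eq:levels}, $0\le\delta_k\le i_{k-1}\le2h_j$. Hence $I_k$ and $\delta_k(U_k)$ both lie in $[0,M]$, where $M=2\hB^2h_j$. Using $e^x\le1+2x$ and $e^{-x}\le1-x/2$ on $[0,1]$, we get
\[
\exp\Bigl(\frac{I_k}{6M}-\frac{\delta_k(U_k)}M\Bigr)\le1+\frac{I_k}{3M}-\frac{\delta_k(U_k)}{2M}.
\]
Under $\PP$, condition on the first $k-1$ iterations and on $Y_k$. The function $\delta_k$ is then fixed, and $U_k\sim w$. By \eqref{eq:clock}, the right side has conditional mean at most one. So the product of the left sides over $k$ has mean at most one under $\PP$, and at most $e^L$ under $\QQ$. Jensen's inequality gives
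\begin{equation}\label{eq:supermart}
\sum_k\E_\QQ I_k\le6\sum_k\E_\QQ(i_{k-1}-i_k)_++6ML.
\end{equation}

Next we bound the upward moves of $i_k$. We have
\[
\E_\QQ\,e^{i_k-i_{k-1}}\le e^L\,\E_\PP\bigl[\one_{\cA_{k-1}}e^{i_k-i_{k-1}}\bigr]
=e^L\int(1+b_k)\,\sP_{T_k}\Bigl(\frac{b_{k-1}}{1+b_{k-1}}\Bigr)\dd\nu\le2e^L.
\]
By Jensen's inequality, $\E_\QQ(i_k-i_{k-1})_+\le\log(1+2e^L)\le3L$. Now write
\[
(i_{k-1}-i_k)_+=(i_{k-1}-i_k)+(i_k-i_{k-1})_+.
\]
The first terms telescope to at most $2h_j$. Substituting into \eqref{eq:supermart},
\begin{equation}\label{eq:blockloss}
\sum_k\E_\QQ I_k\le12h_j+18n_jL+12\hB^2h_jL\le24\hB^2L(h_j+n_j).
\end{equation}

\paragraph{Step 4: Summation over the blocks.}
Let $\omega=\max_{k\le m}\omega_k$, which is finite by \eqref{eq:omega0} and \eqref{eq:increment}. Sum \eqref{eq:increment} over $k$, and use \eqref{eq:omega0}, \eqref{eq:chain}, \eqref{eq:blockloss} and Cauchy--Schwarz. This gives
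\[
\omega^2\le4D_1^2+2\hB\,\omega\Bigl(2L\sum_jn_jT_{(j)}^2\Bigr)^{1/2}+100\hB^2L\sum_j(h_j+n_j)T_{(j)}^2.
\]
By \eqref{eq:budget}, the right side is at most $5D_1^2+\omega D_1/5$. Therefore $\omega\le3D_1$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of the lower bounds}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Since $\E U\ge c$, it suffices to bound $S=\sum_kT_k$ from below. Let $\nu_1\propto\exp(-\sqrt{1+x^2})$ on $\R$. Its potential satisfies $|f'|\le1$, and $\nu_1([y,\infty))\le Ce^{-y}$. Fix a universal $\sigma_1\ge1$ such that $\sigma_1^2$ bounds its Poincar\'e constant. Dilating space and all scales by the same factor maps \RHMC{} to \RHMC, so we may assume $\sigma=\sigma_1$.

\paragraph{A bounded force limits the fall.}
Take the target $\nu_1$, and start from its translate $\nu_1^D$ by $D$. Then $\KL(\nu_1^D\dvert\nu_1)\le D$. We claim that, for every $\lambda>0$,
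\begin{equation}\label{eq:fall}
S^2\le\lambda D/3\quad\Longrightarrow\quad\PP(x_K\ge D/2)\ge e^{-\lambda}/8.
\end{equation}
Since $|f'|\le1$,
\[
x_K\ge x_0+\sum_k\tau_kY_k-\frac12\sum_k\tau_k^2.
\]
Put $t=S/\lambda$. The iterations with $T_k\le t$ have $\E\sum\tau_k^2\le tS$, so their squared times sum to at most $2tS$ with probability at least $\frac12$. For an iteration with $T_k>t$, \eqref{eq:tails} gives
\[
\PP(\tau_k\le t)\ge\frac{3t}{8T_k}\ge e^{-T_k/t},
\]
because $e^z/z\ge e>8/3$ for $z>0$. There are at most $S/t$ such iterations. By independence, with probability at least $\frac12e^{-\lambda}$ we have $\sum_k\tau_k^2\le3tS=3S^2/\lambda\le D$. Given the times, the events $\{x_0\ge D\}$ and $\{\sum_k\tau_kY_k\ge0\}$ are independent, and each has probability at least $\frac12$. This proves \eqref{eq:fall}.

\paragraph{Part (a).}
Let $\lambda=\frac14\log(1/\varepsilon)$, which is large when $\varepsilon_0$ is small. By Pinsker's inequality, $\KL(\rho_K\dvert\nu)\le\varepsilon$ implies $\TV(\rho_K,\nu)\le e^{-2\lambda}$.

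Suppose first that $D\ge4\lambda$. Take $\nu=\nu_1$ and $\rho_0=\nu_1^D$. If $S^2\le\lambda D/3$, then \eqref{eq:fall} gives
\[
\TV(\rho_K,\nu)\ge e^{-\lambda}/8-Ce^{-2\lambda}>e^{-2\lambda}.
\]
Hence $S>\sqrt{\lambda D/3}\ge c(\sqrt{\lambda D}+\lambda)$.

Suppose next that $D<4\lambda$. It now suffices to prove $S\ge c\lambda$. Take $\nu=\N(0,1)$ and $\rho_0=\N(1,1)$, which is allowed since $D\ge\sigma_1\ge1$. Given the times, $x_K\sim\N(m,1)$ with $m=\prod_k\cos\tau_k\in[-1,1]$. Testing against the cosine gives
\[
2\TV(\rho_K,\nu)\ge e^{-1/2}\,\E(1-\cos m)\ge c\,\E m^2=c\prod_k\E\cos^2(T_kU).
\]
For $T\le\frac12$, we have $\E\cos^2(TU)\ge1-T^2$. For $T>\frac12$, \eqref{eq:tails} gives $\E\cos^2(TU)\ge3\cos^2(1)/(8T)$. In both cases $\E\cos^2(TU)\ge e^{-CT}$. Thus $e^{-2\lambda}\ge ce^{-CS}$, and so $S\ge c\lambda$.

\paragraph{Part (b).}
Take $\nu=\nu_1$ and $\rho_0=(1-\delta)\nu_1+\delta\nu_1^D$, where
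\[
D=\Bigl(\frac{W^q}{200\varepsilon}\Bigr)^{1/(q-1)},\qquad\delta=\frac{200\varepsilon}D.
\]
For small $\varepsilon$ we have $\delta<1$, $\W_q^q(\rho_0,\nu)\le\delta D^q=W^q$ and $\KL(\rho_0\dvert\nu)\le\delta D\le1$. Suppose $S^2\le D/3$. By \eqref{eq:fall} with $\lambda=1$, we have $\rho_K([D/2,\infty))\ge\delta/(8e)$. The Gibbs variational inequality with test function $\frac D4\one_{[D/2,\infty)}$ gives
\[
\KL(\rho_K\dvert\nu)\ge\frac{\delta D}{32e}-Ce^{-D/4}\ge2\varepsilon-Ce^{-D/4}.
\]
This exceeds $\varepsilon$ for small $\varepsilon$, because $D$ grows as a power of $1/\varepsilon$. Hence $S>\sqrt{D/3}$, which is the claim.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proofs of the corollaries}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:warm}]
Let $\theta=\min\{1,\ell/R\}$, and let $g_0$ be the density of $\rho_0$. Jensen's inequality under $\rho_0$ gives $\int g_0^{1+\theta}\dd\nu\le e^{\theta R}\le e^\ell$. Since $\ell\ge1$, we get $\sE_{1+\theta}(\rho_0)\le Re^\ell$. The stated scale is $2\sigma/\sqrt\theta$. By \eqref{eq:PI-Beckner} and Theorem~\ref{thm:beckner},
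\[
\KL(\rho_K\dvert\nu)\le\sE_{1+\theta}(\rho_K)\le e^{-2\ell}Re^\ell=\varepsilon.
\]
The cost bound follows from $K\le39\ell$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:moments}]
Apply Theorem~\ref{thm:main} with accuracy $\varepsilon/2$ and a $\W_q$-optimal coupling. Since $\cT^2\ge\sigma D$, the last term of \eqref{eq:mainKL} is at most $W^q/(\sigma D^{q-1})$. This equals $\varepsilon/2$ for $D=W(2W/(\sigma\varepsilon))^{1/(q-1)}$. The last term of \eqref{eq:mainTV} is at most $(W/D)^q$, which equals $\varepsilon/2$ for $D=W(2/\varepsilon)^{1/q}$. For both choices, the logarithm in Theorem~\ref{thm:main} is at most $C\ell$. Finally, $W/(\sigma\varepsilon)\le e^\ell$, so its power $1/(2q-2)$ is at most $\sqrt e$ when $q\ge1+\ell$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iso}]
By \cite[Theorem 1.1]{BKL26}, we may take $\sigma\ge1$ to be a universal constant. The Gaussian maximizes differential entropy at fixed covariance, and $\E_\nu f\ge f(0)$ by Jensen's inequality. Hence
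\[
\KL(\gamma_d\dvert\nu)\le\E_{\gamma_d}f-\E_\nu f\le\E_{\gamma_d}f-f(0)\le\beta d/2.
\]
The Poincar\'e inequality gives exponential concentration of Lipschitz functions \cite{GM83}. Applied to $\|X\|$ and $\|Z\|$, it shows that any coupling satisfies $\PP(\|X-Z\|>2\sqrt d+t)\le Ce^{-ct}$. With $D=2\sqrt d+C\ell$, the expectation in \eqref{eq:mainKL} is then at most $\varepsilon/2$. Since $\cT\ge1$, Theorem~\ref{thm:main} with accuracy $\varepsilon/2$ gives the claim.
\end{proof}

\end{document}
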